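# How much excess depression can a neuronal assembly withstand?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Ocker and Doiron showed that spike timing–dependent plasticity (STDP) can train and maintain assemblies when depression exceeds potentiation by a fraction $\delta=O(1/K)$, where $K$ is the number of inputs from within the assembly. We determine how far this tuning can be relaxed in large, densely and randomly wired assemblies.

First, stationary spike trains with limited bursting and a bounded population Fano factor can prevent the mean weight from drifting down only if $\delta=O(K^{-1/2})$. This holds for any neuron model, inhibition or input. For sparse, burst-free firing we find the sharp constant. A winner-take-all network with tailored inhibition attains it, as measured by the mean drift at uniform weights.

Second, when the depression window is wider than the potentiation window, we construct a spiking network with idealized pooled inhibition that tolerates $\delta$ of order $(K\log K)^{-1/2}$. In its slow-learning dynamics, correlated input trains every synapse and spontaneous activity then holds every synapse at its upper bound. Its spike count variability is asymptotically that of independent Poisson neurons.

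## 2 Introduction

A learned assembly must survive the plasticity caused by its own spontaneous activity. If the STDP window has negative integral, chance spike pairs erode every synapse, and correlated spiking must make up the loss. Ocker and Doiron [1] showed how internally generated correlations can do so, and proposed this maintenance as a function of noise correlations. Related mechanisms have been studied in attractor networks [2] and in networks of Poisson neurons [3].

The theory of [1], like its predecessor [4], assumes that potentiation and depression cancel to relative accuracy $O(1/K)$. This is a severe requirement for large assemblies. It could reflect the modeling choices, since those studies use weak synapses and keep only short paths in the covariance. Longer paths also drive plasticity [5], and a simulated neuron with balanced inputs keeps some strong synapses under a few percent of excess depression [6].

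Other work has examined the competition between rates and correlations in particular models. In recurrent balanced networks, mean field theory finds that population-averaged covariances have only a mild effect on the weights [7]. The effect of an imbalanced window on storage capacity has been computed for a binary sequence memory [8]. We know of no earlier bound on the tolerable imbalance that holds across neuron models.

Here we obtain such a bound by treating the spike trains as arbitrary and using only the randomness of the wiring. We then build two networks. One shows that the bound for the mean weight has the right constant. The other trains and maintains every synapse at an imbalance within a factor of order $\sqrt{\log K}$ of the bound.

Our multiscale argument adapts de la Vega's bound on rankings of random tournaments [9]. The comparison of a union bound with a greedy algorithm is familiar from the large submatrix problem [10], and selection of the most strongly driven neurons from the assembly model of [11]. The second network uses the cancellation of strong excitation by inhibition from balanced network theory [12, 13].

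## 3 Results

### 3.1 Plasticity in a randomly wired assembly

The assembly has $n$ neurons, with $A_{ij}=1$ if $j$ contacts $i$ and $A_{ii}=0$. The pairs $(A_{ij},A_{ji})$, $i<j$, are independent. Each entry is Bernoulli with fixed mean $p\in(0,1)$, and the two entries of a pair have correlation coefficient $\omega\in[0,1)$. This includes the partially symmetric wiring of [1]. We put $K=pn$. "With high probability" refers to $A$, as $n\to\infty$ with firing rates and time constants fixed.

The STDP window is
$$
L_\delta=L_+-(1+\delta)L_-,\qquad L_\pm(s)=\tau_\pm^{-1}e^{-|s|/\tau_\pm}\,\mathbf 1_{\{\pm s>0\}},
$$
where $s=t_{\rm post}-t_{\rm pre}$, $\tau_+\le\tau_-$ and $0\le\delta\le1$. Its integral is $-\delta$.

We consider jointly stationary spike trains with no simultaneous spikes. Let $M_{ij}(ds)$ be the rate of pairs in which $i$ fires at lag $s$ after $j$. In the notation of [1], this is $(r_ir_j+C_{ij}(s))\,ds$. Up to the learning rate, the drift of a synapse [14] and the mean drift are
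$$
D_{ij}=\int L_\delta\,dM_{ij},\qquad \bar D=\frac1{pn(n-1)}\sum_{i,j}A_{ij}D_{ij}.
$$
The mean drift is proportional to the quantity $dp_{AA}/dt$ of [1]. If no synapse drifts down, then $\bar D\ge0$.

Let $r\le 1/(e\tau_+)$ be the firing rate averaged over neurons. Write $N_i(h)$ for the spike count of neuron $i$ in a window of length $h$, and $N(h)=\sum_iN_i(h)$. Fix $0<\tau_0\le\tau_+/2$. We call the spike trains **admissible** if
$$
\sum_i\Pr\big(N_i(h)\ge k\big)\le 2^{1-k}\,nrh\qquad(k\ge1,\ 0<h\le\tau_0).\tag{1}
$$
This only limits bursting. It holds if neurons have a refractory period $\tau_0$, or if their conditional intensities never exceed $1/(2\tau_0)$. Synchrony is measured by the population Fano factor
$$
F=\max\Big\{1,\ \sup_{h\le\tau_0}\frac{\operatorname{Var}N(h)}{nrh}\Big\}.
$$
Admissible spike trains are **$\eta$-sparse** if $r\tau_+\le\eta$ and at most a fraction $\eta$ of all spikes have another spike of the same neuron within time $\tau_+/\eta$.

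### 3.2 Random wiring limits the tolerable imbalance

Define
$$
\boxed{\ \delta_*=\sqrt{\frac{(1-p)\,\nu}{Kr}\,\log\frac1{r\tau_+}}\ },\qquad 
\nu=\frac1{\tau_+}+\frac1{\tau_-}-\frac{4\omega}{\tau_++\tau_-}.
$$

**Theorem 1.** *Fix $p,\omega,\tau_\pm,\tau_0$.*

*(a) There are constants $C_0$, independent of $r$, and $C_1=C_1(r)$ with the following property. For each fixed $r$, with high probability, all admissible spike trains of mean rate $r$ and all $\delta\in[0,1]$ satisfy*
$$
\bar D\ge0\quad\Longrightarrow\quad \delta\le C_0\,\delta_*+C_1\frac Fn .
$$

*(b) For every $\varepsilon>0$ there is $\eta>0$ such that, for $\eta$-sparse spike trains, this holds with $C_0=1+\varepsilon$ and $C_1=C_1(r,\varepsilon)$.*

The spike trains may be chosen after the graph is known. The theorem therefore covers strong synapses, paths of every length, near-critical dynamics, and inhibition or inputs tailored to the wiring.

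The term $F/n$ has the right order. If $\tau_+<\tau_-$ and $\delta$ is small, a shared rate modulation potentiates every synapse with $F=1+O(n\delta)$ (Methods 5.7).

### 3.3 A winner-take-all network attains the limit

Suppose global inhibition lets exactly one neuron fire at each tick of a clock with rate $nr$ and uniformly random phase. Let $\pi_t$ be the neuron that fires at tick $t$. Neurons that fired in the last $m$ ticks are refractory. Among the others, $\pi_t$ maximizes the potential
$$
u_i(t)=\sum_{k\ge1}\Big[G\big(\tfrac k{nr}\big)A_{i,\pi_{t-k}}+G\big(-\tfrac k{nr}\big)A_{\pi_{t-k},i}\Big].\tag{2}
$$
With $G=L_+$, each neuron is a leaky integrator of equally weighted excitatory synapses. With $G=L_0=L_+-L_-$, it is also inhibited when its own targets fire.

**Theorem 2.** *Let $\varepsilon,\eta>0$ and $G\in\{L_0,L_+\}$. For every sufficiently small fixed $r$, there is a choice of $m=m(n)$ such that the following holds with high probability. Stationary states exist. Each is $\eta$-sparse, has $F=1$, and has nonpositive mean pairwise spike count covariance in every window. Moreover, in each of them:*

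*(a) if $G=L_0$, then $\bar D>0$ for all $\delta\le(1-\varepsilon)\delta_*$;*

*(b) if $G=L_+$, then $\bar D>0$ for all $\delta\le(\gamma-\varepsilon)\delta_*$, where*
$$
\gamma=\sqrt{\frac{\tau_+}{\nu}}\Big(\frac1{\tau_+}-\frac{2\omega}{\tau_++\tau_-}\Big).
$$

Thus $\delta_*$ is the sharp threshold for the mean drift under sparse, asynchronous firing. For the ratio $\tau_-=2\tau_+$ used in [1] and $\omega=0$, we get $\gamma=\sqrt{2/3}$. Competing leaky integrators then reach about 82% of the limit.

### 3.4 Every synapse can be trained and maintained near the limit

Theorem 2 concerns an average over synapses. To control each synapse, we use stochastic neurons with weights $0\le W_{ij}\le wA_{ij}$ and intensities
$$
\lambda_i(t)=\Big[r+\zeta(t)+\sum_jW_{ij}\big(x_j(t)-\bar x(t)\big)\Big]_0^{2r}.\tag{3}
$$
The brackets denote clipping to $[0,2r]$. The trace $x_j$ is spike train $j$ filtered by $\kappa(s)=\tau_s^{-1}e^{-s/\tau_s}\mathbf 1_{\{s>0\}}$, and $\bar x=n^{-1}\sum_jx_j$. The term in $\bar x$ is pooled inhibition whose strength matches each neuron's total excitation. It idealizes the homeostatic inhibition of [1].

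During spontaneous activity $\zeta=0$. During training $\zeta$ is an external signal that switches between $\pm r/2$ at Poisson times of rate $1/(2\tau_+)$. As in [1], learning is slow compared with spiking. The weights follow $\dot W_{ij}=A_{ij}D_{ij}$, with the drift evaluated in a stationary state at the current weights and set to zero when it points out of $[0,w]$.

**Theorem 3.** *Assume $\tau_+<\tau_-$, and fix $r$ and $\tau_s$. There are $c_1,c_2>0$ such that, for*
$$
w=\frac{c_1}{\sqrt{K\log n}},\qquad \frac1n\le\delta\le c_2w,
$$
*the following hold with high probability.*

*(a) During spontaneous activity, every synapse has negative drift near $W=0$ and positive drift near $W=wA$. Both states are therefore locally attracting.*

*(b) Training takes $W=0$ to $W=wA$ in finite time.*

*(c) During spontaneous activity at $W=wA$, the spike count covariance matrix is $rh\,(I+o(1))$ in operator norm, uniformly for $h\le\tau_0$. In particular $F=1+o(1)$, and the mean pairwise covariance is $rh\cdot o(1/n)$.*

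Several assemblies can be trained in parallel by giving each its own inhibitory pool and an independent signal. While cross-assembly weights are zero, the assemblies are independent. Those synapses then have negative drift and remain at zero.

## 4 Discussion

### 4.1 When maintenance requires noise correlations

Our results identify when the role proposed for noise correlations in [1] becomes unavoidable. For sparse firing and $\delta$ slightly below $\delta_*$, the mean weight can grow with $F=1$. Slightly above $\delta_*$, Theorem 1 forces $F$ to be at least of order $\sqrt n$. For fixed $\delta>0$ it forces $F$ to be of order $n$, so pooling more neurons no longer averages away the fluctuations of the population rate.

In Theorem 3, connected pairs are still correlated, and this correlation holds their synapses up. It is offset by negative correlations between other pairs, so it barely affects the summed spike count.

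### 4.2 Scope and remaining questions

Theorem 1 bounds the mean drift. It does not exclude keeping a subset of synapses while the others are lost. Theorem 2 does not assert equal firing rates or positive drift at each synapse.

For networks that maintain every synapse, Theorems 1 and 3 determine the exponent $1/2$ but leave a factor $\sqrt{\log K}$ open. Theorem 3 concerns the averaged weight dynamics and gives no basin size uniform in $n$. Its inhibition is specific to each assembly and cancels the recurrent amplification of a uniform stimulus, so it does not give the increased gain described in [1].

## 5 Methods

We use time units in which $\tau_+=1$, and take $n$ large throughout. In Sections 5.1–5.4, $C$ depends only on $p,\omega,\tau_-,\tau_0$ and the window $G$. Constants in $O(\cdot)$ may depend on the other fixed parameters, but never on $n$, $\delta$ or the spike trains. Matrix norms are operator norms unless marked otherwise.

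### 5.1 Separating population and wiring terms

Let $J$ be the all-ones matrix and $X=A-p(J-I)$. For a window $G$, define
$$
T(G)=\sum_{i\ne j}\int G\,dM_{ij},\qquad R(G)=\sum_{i\ne j}X_{ij}\int G\,dM_{ij}.
$$
Let $\Lambda_h(s)=(1-|s|/h)_+$. If $x,y$ are the count vectors in $[s,s+h)$ and $[0,h)$, stationarity gives
$$
\mathbb E\,x_iy_j=h\int\Lambda_h(\cdot-s)\,dM_{ij}\qquad(i\neq j).\tag{4}
$$

By (1), $\sum_i\mathbb EN_i(h)^2\le6nrh$ for $h\le\tau_0$. Splitting longer windows into pieces of length at most $\tau_0$, we get for every $h$
$$
hT(\Lambda_h)=\mathbb EN(h)^2-\sum_i\mathbb EN_i(h)^2=(nrh)^2+O\big(nF(1+h)^2\big).
$$
The measure $\sum_{i\ne j}M_{ij}$ is even and has no atom at zero. Also $e^{-|s|/\tau}=\int_0^\infty h\Lambda_h(s)\tau^{-2}e^{-h/\tau}dh$. Hence $T(L_\pm)=(nr)^2+O(nF)$, and
$$
pn(n-1)\bar D=-\delta\,pn^2r^2+R(L_0)-\delta R(L_-)+O(nF).\tag{5}
$$

On the span of $L_+$ and $L_-$, define a Euclidean norm by
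$$
\|G\|^2=\int_0^\infty v_G(s)\,ds,\qquad v_G(s)=\operatorname{Var}\big[G(s)X_{12}+G(-s)X_{21}\big].
$$
Direct integration gives
$$
\|L_\pm\|^2=\frac{p(1-p)}{2\tau_\pm},\qquad \langle L_+,L_-\rangle=\frac{p(1-p)\,\omega}{\tau_++\tau_-}.
$$
With $\ell=\log(1/r)$ and $\Theta=\sqrt{2(nr)^3\ell}$, it follows that
$$
\|L_0\|\,\Theta=pn^2r^2\delta_*,\qquad \gamma=\frac{\langle L_0,L_+\rangle}{\|L_0\|\|L_+\|}>0.\tag{6}
$$

**Proposition 4.** *Fix a nonzero $G$ in this span. For each fixed $r$, with high probability, all admissible spike trains satisfy*
$$|R(G)|\le C\Theta+O(nF).$$
*For every $\varepsilon>0$ there is $\eta>0$ such that, for each fixed $r\le\eta$, with high probability all $\eta$-sparse spike trains satisfy*
$$R(G)\le(\|G\|+\varepsilon)\Theta+O(nF).$$

Theorem 1 follows from (5), (6) and this proposition, because $\delta|R(L_-)|\le\delta\cdot o(n^2)+O(nF)$. The next two sections prove the proposition.

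### 5.2 Fine spike timing contributes little

Let $\phi(k)=k\log(en/k)$, with $\phi(0)=0$. This function is increasing and concave on $[0,n]$, and $\sum_Ue^{-\phi(|U|)}\le n+1$, where $U$ runs over all sets of neurons.

Hoeffding's inequality, applied to the independent pairs, gives
$$\Pr\big(|\mathbf 1_U^TX\mathbf 1_V|>t\big)\le2e^{-t^2/(|U||V|)}.$$
So with probability at least $1-2/(n+1)$, all sets $U,V$ satisfy
$$
|\mathbf 1_U^TX\mathbf 1_V|^2\le|U||V|\big(\phi(|U|)+\phi(|V|)+3\log(n+1)\big).\tag{7}
$$
Fix such a graph.

**Two windows.** Let $h\le\tau_0$, $\mu=nrh$ and $\ell_h=\log(e/(rh))$, and suppose $\mu\ge3\log(n+1)$. Take two windows of length $h$, with population counts $N,N'$. Let $U,V$ be random subsets of the neurons firing in the respective windows, with $\min(\mathbb E|U|,\mathbb E|V|)\le\beta\mu$. Then
$$
\mathbb E|\mathbf 1_U^TX\mathbf 1_V|\le\sqrt{5\beta\mu\ell_h}\,(\mu+F).\tag{8}
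$$
To see this, use the tangent to $\phi$ at $\mu$, which gives $\phi(k)\le\ell_h(k+\mu)$. If $\mathbb E|U|\le\beta\mu$, bound the right side of (7) by $|U|\cdot\ell_hN'(N+N'+3\mu)$. Now apply Cauchy–Schwarz and $\mathbb EN^2\le\mu^2+F\mu$. The other case is symmetric.

Write each count vector as the sum of the indicators of its level sets $\{i:x_i\ge k\}$. By (1), inequality (8) applies to levels $k,l$ with $\beta=2^{1-\max(k,l)}$. Summing and using (4), we obtain, for every $s$,
$$
|R(\Lambda_h(\cdot-s))|\le\Psi_h:=C(nr)^{3/2}\sqrt{h\ell_h}+CnrF\sqrt{\ell_h/\mu}.\tag{9}
$$

**Summing over timescales.** Let $G_h=\sum_kG(kh)\Lambda_h(\cdot-kh)$ be the linear interpolation of $G$, where $G(0)=0$. The difference $G_{h/2}-G_h$ is a combination of translates of $\Lambda_{h/2}$, one in each grid cell. Each coefficient is bounded by the oscillation of $G$ on that cell. These oscillations sum to at most the total variation of $G$, so
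$$|R(G_{h/2}-G_h)|\le C\Psi_{h/2}.$$

Starting from a fixed $h$, halve the scale until it first reaches a value $h'\le n^{-3/4}$. On each cell of this last grid, $|G-G_{h'}|$ is bounded by the oscillation of $G$. The indicator of a cell is bounded by the sum of two translates of $\Lambda_{h'}$, and (4) gives $T(\Lambda_{h'}(\cdot-s))\le nr(nrh'+F)$. Thus
$$|R(G-G_{h'})|=O(n^{5/4}+nF).$$

Across the intermediate scales, the first terms of (9) sum to at most $C(nr)^{3/2}\sqrt{h\ell_h}$. The second terms sum to $O(nF)$, since there are $O(\log n)$ scales and $\mu\ge rn^{1/4}/2$ on each. Therefore
$$
|R(G-G_h)|\le C(nr)^{3/2}\sqrt{h\ell_h}+O(nF).\tag{10}
$$
Taking $h=\tau_0$ and applying (9) to each term of $G_h$ proves the first claim of Proposition 4.

### 5.3 The sharp constant

Choose $h$ small, put $B=\lceil h^{-2}\rceil$, and take $\eta\le h^4$ so small that $\ell_h\le(1+h)\ell$ whenever $r\le\eta$. Then $Bh\le1/\eta$ and $\Psi_h\le C\sqrt h\,\Theta+O(nF)$.

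Let $x_1,\dots,x_B$ be the count vectors in $B$ consecutive bins of length $h$. By (4),
$$
\frac1{Bh}\sum_{a\ne b}G((a-b)h)\,\mathbb E\,x_a^TXx_b=\sum_k\Big(1-\frac{|k|}B\Big)_+G(kh)\,R(\Lambda_h(\cdot-kh)).\tag{11}
$$
This differs from $R(G_h)$ by at most $C\Psi_h$, because $\sum_k|kG(kh)|/B\le C$.

Let $U_a$ be the set of neurons that fire exactly once in these $B$ bins and do so in bin $a$. These sets are disjoint. By sparseness, the nonnegative vector $x_a-\mathbf 1_{U_a}$ has expected sum at most $\eta\mu$.

Apply (8) to level sets again, now with $\beta=\min(\eta,2^{1-\max(k,l)})$. Replacing every $x_a$ by $\mathbf 1_{U_a}$ changes (11) by at most $C\eta^{1/4}h^{-1}\Psi_h\le C\Psi_h$. Together with (10), this gives
$$
R(G)\le\frac{\mathbb EQ}{Bh}+C\sqrt h\,\Theta+O(nF),\qquad Q=\sum_{a\ne b}G((a-b)h)\,\mathbf 1_{U_a}^TX\mathbf 1_{U_b}.\tag{12}
$$

Now hold disjoint sets $U_1,\dots,U_B$ fixed and let the graph be random. Then $Q$ is a sum of independent centered variables bounded by $f=2\sup|G|$, with total variance
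$$
\mathcal V=\sum_{a>b}v_G((a-b)h)\,|U_a||U_b|.
$$
For $\theta>0$, the inequality $e^z\le1+z+z^2e^{|z|}/2$ gives $\log\mathbb E_Ae^{\theta Q}\le\theta^2e^{\theta f}\mathcal V/2$. By Markov's inequality and a union bound, with probability at least $1-1/(n+1)$ every disjoint family satisfies
$$
\theta Q\le\sum_a\phi(|U_a|)+(B+1)\log(n+1)+\tfrac12\theta^2e^{\theta f}\mathcal V.
$$

Choose $\theta=\sqrt{2\ell/(nr)}/\|G\|$, fix a graph in this event, and average over the spike trains. We have $\mathbb E\phi(|U_a|)\le\mu\ell_h$ and $\mathbb E|U_a||U_b|\le\mu^2+F\mu$. Hence
$$
\frac{\mathbb EQ}{Bh}\le\frac{\|G\|\Theta}2\left(\frac{\ell_h}{\ell}+e^{\theta f}\,\frac{h\sum_{k\ge1}v_G(kh)}{\|G\|^2}\right)+O(nF).
$$
Here $\theta\to0$ as $n\to\infty$, and the Riemann sum tends to $\|G\|^2$ as $h\to0$. Taking $h$ small enough in (12) completes the proofs of Proposition 4 and Theorem 1. ∎

### 5.4 Analysis of the winner-take-all network

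Choose $h_0$ small, and set
$$B=\lceil h_0^{-2}\rceil,\qquad b=\lceil nrh_0\rceil,\qquad h=\frac b{nr},\qquad m=Bb.$$
Then choose $r$ small. In particular we require $r\le\eta$, $m\le n/2$ and $\ell_h\le2\ell$.

**Stationary states.** The two-sided sequences $(\pi_t)$ obeying the firing rule, with ties broken arbitrarily, form a compact shift-invariant set. It is nonempty, as one sees by running the rule and taking a limit of shifts. It therefore carries an invariant law.

The refractory time exceeds $1/h_0$, which we take larger than $\tau_0$ and $1/\eta$. So every stationary state is $\eta$-sparse.

The count $N(h')$ in any window takes at most two adjacent integer values. Its variance is therefore the least possible for an integer variable with its mean. This is at most the Poisson variance, so $F=1$. It is also at most the variance of a sum of independent copies of the $N_i(h')$, so the mean pairwise covariance is nonpositive.

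**Reduction to a single spike.** Define $\tilde u_i$ by (2) with $X$ in place of $A$. The difference $\tilde u_i-u_i$ consists of a term independent of $i$ and a contribution from neuron $i$'s own past spikes. Refractoriness bounds the latter by $C$. Assigning each spike pair to its later spike gives
$$
R(G)=nr\,\mathbb E\,\tilde u_{\pi_t}(t)\ge nr\,\mathbb E\max_{i\text{ not refractory}}\tilde u_i(t)-O(n).\tag{13}
$$
We bound this maximum for all histories simultaneously.

Divide the past into consecutive blocks $U_1,U_2,\dots$ of $b$ spikes, starting with the most recent. Each block consists of distinct neurons. The first $B$ blocks are disjoint, and their union is the refractory set. For $i$ outside this set, put
$$
y_i=\sum_{a=1}^B\sum_{j\in U_a}\big[G(ah)X_{ij}+G(-ah)X_{ji}\big].
$$

**Many neurons have large $y_i$.** Let $\sigma^2=nr\|G\|^2$ and assume $\varepsilon<1$. For fixed blocks, the $y_i$ are independent and identically distributed. Each is a sum of independent bounded centered variables, with variance $b\sum_av_G(ah)\ge(1-\varepsilon)\sigma^2$ if $h_0$ is small.

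The Gaussian tail at $\sqrt{2(1-\varepsilon)\ell}$ is at least a constant times $r^{1-\varepsilon}/\sqrt\ell$. For small $r$ and large $n$, the central limit theorem therefore gives
$$
\Pr\big(y_i\ge(1-\varepsilon)\sigma\sqrt{2\ell}\big)\ge r^{1-\varepsilon/2}.
$$
The expected number of neurons above this level is at least $nr^{1-\varepsilon/2}/2\ge2b$. By Chernoff's bound, there are fewer than $b$ with probability at most $\exp(-nr^{1-\varepsilon/2}/16)$.

The first $B$ blocks can be chosen in at most $e^{B\phi(b)}=\exp(Bnrh\ell_h)$ ways. For small $r$, the union bound tends to zero. So with high probability, every history has a set $Z$ of $b$ nonrefractory neurons above the level.

**The remainder is small on average over $Z$.** Block $a$ contributes $Xc+X^Tc'$ to $\tilde u-y$, where $c,c'$ are supported on $U_a$ and have entries bounded by a number $o_a$. For $a\le B$, take $o_a$ to be the larger oscillation of $G$ on the two lag intervals $\pm((a-1)h,ah]$. For $a>B$, take the supremum of $|G|$ there. Bounded variation and exponential decay give $\sum_ao_a\le C$.

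A vector with entries in $[-1,1]$ is a convex combination of differences of two indicators. So (7) gives
$$
\Big|\frac1b\sum_{i\in Z}(\tilde u_i-y_i)\Big|\le4\sqrt{3\phi(b)}\sum_ao_a\le C\sqrt h\,\sigma\sqrt{2\ell}.
$$
The maximum in (13) is at least the average over $Z$. Since $nr\sigma\sqrt{2\ell}=\|G\|\Theta$, decreasing $h_0$ and renaming $\varepsilon$ gives
$$
R(G)\ge(1-\varepsilon)\|G\|\Theta.\tag{14}
$$
For $\delta\le\delta_*$, Proposition 4 gives $\delta R(L_-)=O(n)$. Part (a) now follows from (5), (6) and (14).

**Excitatory input alone.** Let $G=L_+$, and complete $\hat G=L_+/\|L_+\|$ to an orthonormal basis $\hat G,\hat G^\perp$. Decrease $\eta$ so that Proposition 4 gives
$$R(\hat G\pm\sqrt\varepsilon\,\hat G^\perp)\le(1+2\varepsilon)\Theta.$$
Comparison with (14) yields $|R(\hat G^\perp)|\le3\sqrt\varepsilon\,\Theta$. Expanding $L_0$ in this basis,
$$
R(L_0)\ge(\gamma-\varepsilon-3\sqrt\varepsilon)\,\|L_0\|\Theta .
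$$
Since $\varepsilon$ is arbitrary, (5) and (6) give part (b). ∎

### 5.5 Drift in the stochastic network

Put
$$P=I-J/n,\qquad H=WP,\qquad g=\frac{g_0}{\sqrt{\log n}},\qquad w=\frac{g}{2C_*\sqrt n}.$$
The constant $C_*$ comes from Lemma 6 below, and $g_0$ is a small constant. From now on, $C$ and $c$ may depend on $r$ and $\tau_s$, but not on $g_0$.

The process $(x,\zeta)$ is a Feller Markov process with bounded jump rates and bounded mean, so it has a stationary law. Our estimates hold for every such law. Intensities are taken conditionally on the whole path of the external signal, whose covariance function we denote by $C_\zeta$.

**Lemma 5.** *If $g_0$ is small and $\|H\|\le g$, then uniformly in $W$ and $i\ne j$,*
$$
D_{ij}=-\delta r^2+\int L_\delta C_\zeta\,ds+r\sum_{\alpha+\beta\ge1}S_{\alpha\beta}\big(H^\alpha(H^T)^\beta\big)_{ij}+O(n^{-3}).\tag{15}
$$
*Here $|S_{\alpha\beta}|\le2$, $S_{10}=1/(\tau_++\tau_s)$ and $S_{01}=-(1+\delta)/(\tau_-+\tau_s)$.*

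The series is the path expansion for linear Poisson neurons [5]. The lemma bounds the error caused by clipping.

*Proof.* Let $d\xi=dN-\lambda\,dt$ be the vector of compensated spike trains, and put $\tilde\lambda=\lambda-(r+\zeta)\mathbf 1$. Since $H\mathbf 1=0$, the recurrent input is $u=H\kappa*(d\xi+\tilde\lambda\,dt)$. Also $\tilde\lambda_i=\chi_t(u_i)$, where $\chi_t$ is 1-Lipschitz and $|\chi_t(y)-y|\le(|y|-r/2)_+$.

Define $u^0=\Gamma*d\xi$, where $\Gamma(s)=0$ for $s\le0$ and
$$
\Gamma(s)=\sum_{\alpha\ge1}H^\alpha\kappa^{*\alpha}(s)=\tau_s^{-1}He^{(H-I)s/\tau_s}\qquad(s>0).
$$
The residual $\mathbf e=\tilde\lambda-u^0$ satisfies $u-u^0=H\kappa*\mathbf e$. In the norm $\|\cdot\|_{L^2}=(\mathbb E|\cdot|^2)^{1/2}$, stationarity then gives
$$
\|\mathbf e\|_{L^2}\le g\|\mathbf e\|_{L^2}+\|\chi(u^0)-u^0\|_{L^2}.\tag{16}
$$

For fixed $t$, the variable $u_i^0(t)$ is the terminal value of a martingale. Its jumps are at most $\sup_{j,s}|\Gamma_{ij}(s)|\le C(w+g^2)\le Cg^2$. Its predictable variation is at most $2r\int\|\Gamma\|^2ds\le Cg^2$.

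A martingale started at zero, with jumps bounded by $a$ and predictable variation bounded by $v$, has two-sided tail at most $2\exp[-y^2/(2(ay+v))]$ [15, Lemma 2.1]. Thus
$$\Pr(|u_i^0|\ge y)\le2e^{-cy/g^2}\qquad(y\ge r/2).$$
Integrating this tail and using (16) gives $\|\mathbf e\|_{L^2}\le n^{-3}$ for small $g_0$. In particular, $\mathbb E\lambda_i=r+O(n^{-3})$.

By the definition of the intensity,
$$
D_{ij}=\mathbb E\Big[\lambda_i(0)\int_{t<0}L_\delta(-t)\,dN_j(t)+\lambda_j(0)\int_{t<0}L_\delta(t)\,dN_i(t)\Big].
$$
Substitute $\lambda=(r+\zeta)\mathbf 1+u^0+\mathbf e$ and $dN=\lambda\,dt+d\xi$. Terms containing $\mathbf e$ are $O(n^{-3})$ by Cauchy–Schwarz. The signal $\zeta$ is uncorrelated with $d\xi$, and $d\xi$ is white with covariance $\operatorname{diag}(\mathbb E\lambda_i)$.

Expanding $\Gamma$ now gives (15) with $S_{\alpha\beta}=\mathbb EL_\delta(t_\alpha-t'_\beta)$. Here $t_\alpha$ and $t'_\beta$ are independent sums of $\alpha$ and $\beta$ independent exponential variables of mean $\tau_s$. The stated bounds and values follow. ∎

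### 5.6 Indirect paths are small at every synapse

**Lemma 6.** *Let $Y=AP/\sqrt n$. There is $C_*$ such that, with high probability, $\|Y\|\le C_*$ and*
$$
\big|\big(Y^\alpha(Y^T)^\beta\big)_{ij}\big|\le C_*^{\alpha+\beta}\sqrt{\frac{\log n}n}\qquad(i\ne j,\ \ 2\le\alpha+\beta\le\log n).
$$

*Proof.* We have $AP=(X-pI)P$. An $n\times n$ matrix with independent centered entries bounded by 1 has norm exceeding $C(\sqrt n+t)$ with probability at most $2e^{-t^2}$ [16, Theorem 4.4.5]. Apply this to the two triangular parts of $X$. It follows that $\rho=\|Y\|+1$ is bounded with high probability, and that $\|\rho\|_{L^k}\le C$ for $k\le n$.

Let $f$ be the entry in question, and put $d=\alpha+\beta$. By permutation invariance, $\mathbb Ef$ is the expected average of the off-diagonal entries. Hence $|\mathbb Ef|\le2\,\mathbb E\rho^d/(n-1)$.

Changing the pair $(A_{kl},A_{lk})$ adds to $A$ a matrix $\Delta$ supported on these two entries, with $\|\Delta\|\le1$. Expand the change in $f$, grouping terms by the first and last factors in which $\Delta$ is used. There are at most $d^2$ groups. According to whether these two factors coincide or not, a group is bounded by
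$$
\frac{|a_kb_l|+|a_lb_k|}{\sqrt n}\qquad\text{or}\qquad\frac{\rho^{d'}}n\sqrt{(a_k^2+a_l^2)(b_k^2+b_l^2)}.
$$
Here $d'$ counts the intervening factors, and is zero in the first case. The vectors $a,b$ come from the unchanged outer factors. They do not depend on $\{k,l\}$, and $\rho^{d'}|a||b|\le\rho^d$.

For either bound, the sum of squares over $k<l$ is at most $2\rho^{2d}/n$. Let $\mathcal V$ be the sum over pairs of the largest possible squared change in $f$. Then $\mathcal V\le2d^4\rho^{2d}/n$.

For a function of independent variables and $q\ge2$, the moment inequality of [17, Theorem 2] implies
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\sqrt{\mathcal V}\|_{L^q}.$$
With $q=\lceil\log n\rceil$, we obtain $\|f\|_{L^q}\le C^d\sqrt{\log n/n}$. Markov's inequality gives $\Pr(|f|>e^3\|f\|_{L^q})\le n^{-3}$. A union bound over $i,j,\alpha,\beta$ finishes the proof. ∎

### 5.7 Maintenance, training and variability

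We prove Theorem 3 on the event of Lemma 6 on which, in addition, all in-degrees are $(p+o(1))n$. This event has high probability.

**Maintenance.** At $W=wA$, we have $H=gY/(2C_*)$. Thus $\|H\|\le g/2$ and $H_{ij}=w(A_{ij}-p+o(1))$. If $A_{ij}=1$, the terms of (15) with $\alpha+\beta=1$ total
$$
rw\big[S_{10}(1-p)+S_{01}(A_{ji}-p)+o(1)\big]\ge rw\big[(1-p)(S_{10}+S_{01})+o(1)\big]\ge cw.
$$
We used $S_{01}<0$, $\tau_+<\tau_-$ and $\delta\to0$.

By Lemma 6, the terms with $2\le\alpha+\beta\le\log n$ total at most $Cg^2\sqrt{\log n/n}\le Cg_0w$ in absolute value. The longer terms total $o(1/n)$, since $\|H\|\le g\to0$. Choosing $g_0$ and then $c_2$ small gives $D_{ij}\ge cw/2$ at every synapse.

At $W=0$, the drift is $-\delta r^2\le-r^2/n$. The explicit part of (15) is continuous in $W$, and its error is uniformly $O(n^{-3})$. Both signs therefore persist in neighborhoods of the two states. This proves (a).

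**Training.** The signal has covariance $C_\zeta(s)=r^2e^{-|s|}/4$. The first two terms of (15) sum to
$$
D_0=-\delta r^2+\frac{r^2}4\Big(\frac12-\frac{1+\delta}{1+\tau_-}\Big)\ge c.
$$
While $\|H\|\le g$, we can write $D_{ij}=D_0+\Xi_{ij}$ for $i\ne j$, with $\|\Xi\|\le Cg$. Every drift is then at least $D_0/2$, and
$$W_{ij}(t)=A_{ij}\min\Big(w,\int_0^tD_{ij}\,dt'\Big).$$
For $t\le2w/D_0$, the Frobenius norm therefore satisfies
$$
\|W(t)-\min(w,D_0t)A\|_{\rm Frob}\le Cg\sqrt n\,t\le Cg^2.
$$
Thus $\|H(t)\|\le g/2+Cg^2<g$. By continuity, the condition $\|H\|\le g$ cannot fail before time $2w/D_0$. By then every synapse has reached $w$, which proves (b).

**Variability.** Let $\zeta=0$, and let $a$ be a unit vector. The centered count $\sum_ia_iN_i(h)$ is the sum of three terms:

- The term $a^T\int_0^hd\xi$ has variance $h(r+O(n^{-3}))$.
- The term $a^T\int_0^hu^0dt$ has $L^2$ norm at most $\sqrt{2rh}\int\|\Gamma\|\,ds\le Cg\sqrt h$.
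- The term $a^T\int_0^h(\mathbf e-\mathbb E\mathbf e)\,dt$ has $L^2$ norm at most $hn^{-3}$.

The variance is therefore $rh(1+O(g))$, uniformly in $a$ and $h\le\tau_0$. This proves (c). ∎

**Shared modulation.** Finally, we verify the example after Theorem 1. Take conditionally independent Poisson neurons with common intensity $r+a\zeta(t)$, where $0<a\le1$. They are admissible, and
$$
D_{ij}=-\delta r^2+\frac{a^2r^2}4\Big(\frac12-\frac{1+\delta}{1+\tau_-}\Big),\qquad F\le1+\frac{na^2r\tau_0}4.
$$
For $\tau_->1$ and small $\delta>0$, taking $a^2$ to be a large enough constant multiple of $\delta$ makes every drift positive, with $F=1+O(n\delta)$.
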